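# Online Regularization by Denoising with One Mask per Iteration Escapes the Spurious Minima of Coded Diffraction Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online regularization by denoising (On-RED) was introduced as a cheap substitute for batch reconstruction. We show that in phase retrieval from coded diffraction patterns, online processing also changes which solution is found. We consider real $n$-pixel images with bounded peak-to-RMS ratio, uniform random phase masks, the amplitude loss, and small Gaussian noise. With at least $C\log^2n$ masks, the loss has a spurious local minimum at every pixel, and each one traps the weakly regularized batch algorithm forever. In contrast, On-RED with one fresh mask per iteration and a step size near one reaches the noise floor from every starting point of bounded norm in $O(\log n)$ iterations. This guarantee needs nonzero noise and a nonexpansive denoiser that fixes the multiples of the true image, but no explicit regularizer. The minibatch size is sharp: at unit step size and without regularization, any fixed number $B\ge2$ of fresh masks per iteration can leave the algorithm trapped for polynomially many iterations. The guarantees are probabilistic and hold for large $n$.

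## 1. Introduction

Many imaging systems record only the magnitudes of a diffracted wave. The image is then commonly estimated by fitting $I$ recorded patterns,

$$g(z)=\frac1I\sum_{i=1}^Ig_i(z),\qquad g_i(z)=\frac12\big\|y_i-|\mathbf FM_iz|\big\|^2,\tag{1}$$

where $\mathbf F$ is the Fourier transform and $M_i$ is a known mask. *Regularization by denoising (RED)* [2] adds prior knowledge to this fit through an image denoiser.

Wu, Sun, Liu and Kamilov [1] proposed *On-RED*, which uses a random minibatch of $B$ patterns per iteration. They proved a fixed-point bound for convex $g$. They also observed that the method works on the nonconvex problem (1), starting from zero and using one pattern at a time.

Their work leaves two questions. Can On-RED be proved to find the image without a careful initialization? And is it only an approximation of the batch algorithm, as the convex theory suggests?

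We answer both for real images with bounded peak-to-RMS ratio, uniform phase masks, and small noise. Our contributions are the following:

- **Global convergence for $B=1$.** On-RED reaches the noise floor from every starting point $z^0$ in $O(\log n+\log(1+\|z^0\|))$ iterations. The noise must be nonzero, the step size near one, and the masks not reused during the run. The denoiser must be nonexpansive and fix the multiples of the true image.
- **Failure for every fixed $B\ge2$.** At unit step size, without regularization and with fresh masks, a single bright pixel traps the algorithm for polynomially many iterations. The zero initialization falls into this trap with probability bounded below.
- **Failure of the batch algorithm.** For every $I\ge C\log^2n$, the loss (1) has $n$ spurious local minimizers. Each lies in a ball that weakly regularized batch RED never leaves.

The sampling noise that appears as an error term in the convex theory is therefore what makes the method globally convergent here.

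## 2. Background

### 2.1. Coded Diffraction Patterns

For *coded diffraction patterns (CDP)* [6], semidefinite programming recovers a signal from $O(\log n)$ masks [8], improving on [6, 7]. An overparameterized intensity loss has a benign landscape with the same number of masks [9].

The CDP guarantees we know of for iterations on a single image are local or rely on a specially constructed initializer. Examples are Wirtinger flow [10], Gauss–Newton [11], and parallel and serial alternating projections [12]. Most of these results allow complex signals and use other mask distributions, so our theorems do not subsume them.

### 2.2. Regularization by Denoising

Given a denoiser $\mathsf D$ and a weight $\tau\ge0$, RED seeks a zero of $\nabla g+\tau(\mathsf I-\mathsf D)$. Unless $\mathsf D$ has a symmetric Jacobian, this field need not be a gradient [3]. RED performs well in phase retrieval [1, 4], but the analyses in [1, 3] assume convex $g$. The recovery theory in [5] treats linear measurements of images that are fixed by the denoiser.

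### 2.3. Global Convergence and Minibatch Noise

For Gaussian measurements, gradient descent converges from a random start [14]. The closest result to ours is by Tan and Vershynin [15], who prove that online SGD converges from every start for independent, real, rotation-invariant measurements. We follow their division into an escape phase, a drift phase and a local phase. Gaussian descriptions of resampled iterations are developed in [16].

In those models, the norm of an iterate and its correlation with the signal determine its evolution. For CDP this fails, and the iterates for which it fails are the traps studied here.

Mignacco, Urbani and Zdeborová [17] found, by simulation and dynamical mean-field theory, that minibatch noise helps in Gaussian phase retrieval. A separation in the opposite direction is proved in [18].

## 3. Online Regularization by Denoising

Images are vectors in $\mathbb R^n$ indexed by $\mathbb Z_{n_1}\times\mathbb Z_{n_2}$, with $n=n_1n_2$, and $\mathbf F$ is the unitary DFT. With $\operatorname{sgn}v=v/|v|$ and $\operatorname{sgn}0=1$, the component gradients are

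$$\nabla g_i(z)=z-\operatorname{Re}\big[M_i^*\mathbf F^*\big(y_i\odot\operatorname{sgn}(\mathbf FM_iz)\big)\big].$$

At each iteration, On-RED draws independent uniform indices $i_1,\dots,i_B$ and sets

$$z^{k+1}=z^k-\gamma\Big(\frac1B\sum_{l=1}^B\nabla g_{i_l}(z^k)+\tau\big(z^k-\mathsf D(z^k)\big)\Big).\tag{2}$$

The batch algorithm, *GM-RED*, uses the full gradient $\nabla g$. For $B=1$, $\gamma=1$ and $\tau=0$, iteration (2) is a randomized serial projection method of the kind studied in [12, 13].

Let $\mathbf 1_t$ be the image with one unit pixel at $t$, which we call a *spike*, and let $m=\sqrt\pi/2$. The diffraction pattern of a spike has constant modulus under every phase mask. One projection returns approximately $m\mathbf 1_t$ plus a diffuse residual. That residual disturbs the phases at the next iteration and erodes the spike. Averaging over $B$ masks divides its energy by $B$, which lets the spike survive.

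## 4. Convergence Analysis without Convexity

We state the assumptions first and then the three results.

**Assumption 1.** *The true image satisfies $\|x\|=1$ and $\|x\|_\infty\le\mu/\sqrt n$. The data are $y_i=|\mathbf FM_ix|+e_i$. The diagonal entries of the masks are uniform on the unit circle, $e_i\sim\mathcal N(0,\sigma^2\mathsf I/n)$, and all of these are independent.*

This is the measurement model of [1], with peak-to-RMS ratio at most $\mu$. The data cannot distinguish $x$ from $-x$, so we use $\operatorname{dist}(z)=\min_\pm\|z\mp x\|$.

**Assumption 2.** *The denoiser is nonexpansive, and $\mathsf D(sx)=sx$ for all $s\in\mathbb R$.*

This holds for any homogeneous nonexpansive denoiser that fixes $x$. No Jacobian symmetry is required.

**Theorem 1.** *There are absolute constants $\sigma_0,\eta_0>0$ with the following property. Let Assumptions 1 and 2 hold with $0<\sigma\le\sigma_0$. Run On-RED with $B=1$ and $1-\eta_0\le\gamma\le1/(1+\tau)$ from any fixed $z^0\in\mathbb R^n$. Then, for $s\ge1$ and $K\ge C\big(s\log n+\log(1+\|z^0\|)\big)$,*

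$$\Pr\big(\operatorname{dist}(z^K)>70\sigma\big)\le2^{-s}+CKn^{-c}+K^2/I,$$

*where $C,c>0$ depend only on $\mu$ and $\sigma$.*

*Proof.* See Section 6.

The step size $\gamma=1/(1+2\tau)$ is covered when $\tau\le\eta_0/2$. The term $K^2/I$ bounds the probability of drawing a mask twice. It disappears under sampling without replacement, in which case $O(\log n)$ masks suffice.

The condition $\sigma>0$ cannot simply be dropped. Let $\sigma=\tau=0$ and let $n_2$ be even. Support $x$ on the even columns and $z^0\ne0$ on the odd columns. Shifting the frequency by $n_2/2$ preserves $\mathbf FMx$ and negates $\mathbf FMz^0$, so all iterates stay on the odd columns.

**Theorem 2.** *There is an absolute constant $\sigma_0>0$ with the following property. Let Assumption 1 hold with $\sigma\le\sigma_0$. Run On-RED with $B\ge2$, $\gamma=1$ and $\tau=0$ from $z^0=\mathbf 1_t$. With probability at least $1-CKn^{-c}-(BK)^2/I$,*

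$$(z^k_t)^2\ge\tfrac89\|z^k\|^2\quad\text{and}\quad\operatorname{dist}(z^k)\ge0.9\qquad\text{for all }k\le K,$$

*where $C,c>0$ depend only on $\mu$ and $B$. From $z^0=0$, the same conclusion holds for $t=0$ with probability at least $\pi_B-CKn^{-c}-(BK)^2/I$, where $\pi_B>0$ depends only on $B$.*

*Proof.* See Section 7.

The parameters $\gamma=1$, $\tau=0$ are allowed in Theorem 1. At these parameters, one is thus the only fixed minibatch size that converges quickly from every start.

**Theorem 3.** *There are absolute constants $\sigma_0,\tau_0,C>0$ and $r\in(0,0.01)$ with the following property. Let Assumption 1 hold with $\sigma\le\sigma_0$, $n\ge n_0(\mu)$ and $I\ge C\log^2n$. With probability at least $1-1/n$, each of the $n$ balls $\{\|z-m\mathbf 1_t\|\le r\}$ contains a local minimizer of $g$. Each ball is also invariant under GM-RED, for every nonexpansive $\mathsf D$ with $\mathsf D(0)=0$, every $\tau\le\tau_0$, and every $0<\gamma\le1/(1+\tau)$.*

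*Proof.* See Section 8.

These balls lie at distance more than one from $\pm x$. When $I$ is a large multiple of $\log^2n$, Theorems 1 and 3 apply to the same data, denoiser and step size.

## 5. Conclusion

Under the assumptions above, On-RED with one mask per iteration converges from every start on a loss with at least $n$ spurious local minima. Two masks per iteration already destroy this property.

The constants are not optimized, and $\sigma_0$ and $\eta_0$ are small. In particular, the theorems do not cover the experiments of [1], which reuse as few as six masks. It remains open to treat repeated passes over so few masks, and denoisers that fix $x$ only approximately.

## 6. Proof of Theorem 1

### 6.1. Preliminaries

In Sections 6 and 7 we condition on the event that no index is drawn twice. Each iteration then uses masks and noise that are independent of the current iterate.

An event holds *whp* if it fails with probability at most $Cn^{-c}$. We write $X\approx Y$ if $|X-Y|\le Cn^{-c}$ whp. All estimates are uniform in the current iterate, and $n$ is large. The vector $z_S$ is $z$ restricted to the pixel set $S$.

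Let $\chi_j$ be the Fourier characters, and let $\operatorname{avg}$ denote the mean over the frequencies $j$. For a mask with entries $M_t$, put

$$L_j(v)=\sum_tv_tM_t\chi_j(t),\qquad\hat q_t=\operatorname{avg}q_j\overline{\chi_j(t)}.$$

Parseval's identity gives $\operatorname{avg}|L_j(v)|^2=\|v\|^2$ and $\|\hat q\|^2=\operatorname{avg}|q_j|^2$. For each $j$, the variables $M_t\chi_j(t)$ are independent and uniform. Define

$$U_j=L_j(x),\quad V_j=L_j(z),\quad q(U,V)=|U|\operatorname{sgn}V,\quad q_j=q(U_j,V_j),\quad w_t=\overline{M_t}\,\hat q_t.$$

Then $\|w\|=1$, and $w$ depends only on the direction of $z$. For $B=1$ and $\eta=1-\gamma$, iteration (2) reads

$$z^+=\gamma\operatorname{Re}w+\gamma\nu+\eta\mathsf T(z).\tag{3}$$

Here $\mathsf T$ is a convex combination of $\mathsf I$ and $\mathsf D$, and $\nu=\operatorname{Re}[M^*\mathbf F^*(e\odot\operatorname{sgn}V)]$. Given the mask, $\nu$ is centered Gaussian with covariance at most $\sigma^2\mathsf I/n$. Also $\|\nu\|\le\|e\|\le2\sigma$ whp.

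Assumption 2 gives $\|\mathsf T(z)-sx\|\le\|z-sx\|$ for all $s$. Squaring and letting $s\to\pm\infty$ yields

$$\langle\mathsf T(z),x\rangle=\langle z,x\rangle.\tag{4}$$

We use two standard facts about a function $X$ of independent uniform phases [19]. First, the Poincaré inequalities $\mathbb E|X-\mathbb EX|^p\le C\,\mathbb E\|\nabla X\|^p$ hold for $p=2,4$. Second, if $X$ is $1$-Lipschitz, then $\Pr(|X-\mathbb EX|>s)\le Ce^{-cs^2}$.

We also need two small-ball bounds. The characteristic function of $L_j(v)$ is $\prod_tJ_0(|v_t\theta|)$, and $|J_0(r)|\le(1+cr^2)^{-1/4}$.

Suppose $V$ is such a sum plus an independent circular Gaussian, with total variance one. Its characteristic function is at most $(1+c|\theta|^2)^{-1/4}$ in modulus, so Esseen's concentration inequality gives

$$\Pr(|V|\le r)\le C\sqrt r.\tag{5}$$

Now suppose $V=L_j(v)$ with $\|v\|=1$ and $\|v\|_\infty\le1/6$. Split the pixels into two sets, each carrying at least a quarter of $\|v\|^2$. By concavity of the logarithm, each partial sum has characteristic function at most $(1+c|\theta|^2)^{-9/4}$, and hence has a bounded density. Split $U=L_j(x)$ in the same way and condition on one set at a time. This gives

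$$\mathbb E\big[(1+|U|^2)\mathbf 1_{|V|\le r}\big]\le Cr^2.\tag{6}$$

### 6.2. One Iteration from an Arbitrary Point

Fix $a\in(0,1/4]$ and put $\epsilon=n^{-a}$. Let $\|z\|=1$, and let $S$ satisfy $|S|\le\sqrt n$ and $\|z_{S^c}\|_\infty\le\epsilon$. The set of the $\lfloor n^{2a}\rfloor$ largest entries of $z$ always qualifies.

Put $\zeta=z_{S^c}$ and $W_j=L_j(z_S)$. Let $(\xi_0,\xi_1)$ be an independent circular Gaussian pair whose covariance is the Gram matrix of $(x,\zeta)$. Write $\mathbb E'$ for expectation over this pair, and define

$$\Phi_j=\mathbb E'q(\xi_0,W_j+\xi_1),\qquad f_t=\overline{M_t}\,\hat\Phi_t.$$

Let $\ell\in\operatorname{span}(x,\zeta)$ be the vector for which $\langle\ell,x\rangle$ and $\langle\ell,\zeta\rangle$ equal $\operatorname{avg}\mathbb E'[q(\xi_0,W_j+\xi_1)\overline{\xi_i}]$ with $i=0$ and $i=1$. These numbers are real by rotation and conjugation symmetry.

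**Proposition 1.** *The following hold, with exponents $c$ that depend only on $a$.*

*(a) $\operatorname{avg}\varphi(U_j,V_j)\approx\operatorname{avg}\mathbb E'\varphi(\xi_0,W_j+\xi_1)$ whenever $\varphi$ is $\operatorname{Re}(\overline Uq)$, $(\operatorname{Re}(\overline U\operatorname{sgn}V))^2$, or a fixed compactly supported Lipschitz function.*

*(b) $\mathbb E\|w-f\|_4\le Cn^{-c}$.*

*(c) Let $\Omega\subset S^c$ and $h\in\mathbb R^n$ be determined by $M_S$ and by randomness independent of $M$. Suppose that $|S^c\setminus\Omega|\le B/\epsilon$, $\|f_\Omega\|_\infty\le\sqrt\epsilon$ and $\|h\|\le1$. Then*

$$\|w_\Omega\|_4\approx0,\qquad\sum_{t\in\Omega}w_t^2\approx\|\ell\|^2,\qquad\langle w_\Omega,h\rangle\approx\langle\ell,h\rangle.$$

*Proof.* Let $\Lambda=\epsilon^{-1/100}$. Cut $q$ off smoothly where $\min(|U|,|V|)\lesssim\Lambda^{-1/6}$ or $|U|\gtrsim\Lambda^{1/6}$. The result $\phi$ satisfies $|\phi|\le|U|$, and its derivatives of order at most four are $O(\Lambda)$.

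By (5) and the bounded moments of $U_j$ and $\xi_0$, we have $\mathbb E|\phi-q|^2\le Cn^{-c}$ at both $(U_j,V_j)$ and $(\xi_0,W_j+\xi_1)$. By Parseval, replacing $q$ by $\phi$ changes $w$, $f$ and $\ell$ by $O(n^{-c})$ in mean square. We make this replacement and smooth $\varphi$ likewise.

Condition on everything except $M_{S^c}$. For $t\notin S$, put $\delta_t=|x_t|+|z_t|\le C\epsilon$. By Parseval, the map $M_{S^c}\mapsto\hat\phi\in\ell_2$ is $C\Lambda\epsilon$-Lipschitz.

Replace the $M_t$, $t\notin S$, by Gaussians one at a time (Lindeberg's method). This changes $\mathbb E\phi_j$ by at most $C\Lambda\sum\delta_t^3\le C\Lambda\epsilon$. The pixels of $x$ in $S$ contribute $C\Lambda\|x_S\|\le C\Lambda\epsilon$ in root mean square over $j$. Hence $\|\mathbb E\hat\phi-\hat\Phi\|\le C\Lambda\epsilon$. The same argument for $\hat\varphi_0=\operatorname{avg}\varphi_j$, with the Poincaré inequality, proves (a).

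For (b), let $X_t=\hat\phi_t-\mathbb E\hat\phi_t$. The Poincaré inequality, applied to $X_t$ and to $|X_t|^2$, gives $\mathbb E|X_t|^4\le C\Lambda^2\epsilon^2\,\mathbb E|X_t|^2$. Summing over $t$ gives $\mathbb E\|X\|_4^4\le C\Lambda^2\epsilon^2$. This proves (b), and also the first claim of (c), since $\|f_\Omega\|_4^4\le\epsilon$.

For the rest of (c), expand in $M_t$ for $t\notin S$:

$$\hat\phi_t=c_0+c_+M_t+c_-\overline{M_t}+O(\Lambda\delta_t^2).$$

The coefficients do not depend on $M_t$, and $|c_\pm|\le C\Lambda\delta_t$. With Wirtinger derivatives,

$$c_+=x_t\operatorname{avg}\partial_U\phi+z_t\operatorname{avg}\partial_V\phi+O(\Lambda\delta_t^2).$$

As in (a), the two averages are within $O(\Lambda\epsilon)$ in $L^2$ of their Gaussian values. Gaussian integration by parts identifies these values as coefficients representing $\ell$ in terms of $x$ and $\zeta$. Averaging over $M_t$ alone, denoted $\mathbb E_t$, gives

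$$\mathbb E_tw_t=c_++O(\Lambda\delta_t^2),\qquad\mathbb E_tw_t^2=c_+^2+O\big(\Lambda\delta_t^2(\mathbb E_t|\hat\phi_t|+\Lambda\delta_t)\big).$$

Summing over $\Omega$, the means of $\sum_\Omega w_t^2$ and $\langle w_\Omega,h\rangle$ are $\|\ell_\Omega\|^2$ and $\langle\ell_\Omega,h\rangle$, up to $O(\Lambda^2\epsilon)$. Moreover $\|\ell-\ell_\Omega\|\le C\Lambda\sqrt\epsilon$.

Both variances are at most $C\,\mathbb E\|w_\Omega\|_4^2+C\Lambda^2\epsilon^2$ by the Poincaré inequality. The first term comes from the explicit factors $\overline{M_t}$, and the second from $\hat\phi$. ∎

Consider $B$ independent masks and put $\bar w=B^{-1}\sum_l\operatorname{Re}w^l$. Take $\Omega=\{t\notin S:\max_l|f^l_t|\le\sqrt\epsilon\}$, which is admissible because $\|f^l\|\le1$. Since $(\operatorname{Re}w_t)^2=(|w_t|^2+\operatorname{Re}w_t^2)/2$, part (c) gives

$$\|\bar w_\Omega\|^2\approx\frac1{B^2}\Big[\sum_l\frac{\|w^l_\Omega\|^2+\|\ell^l\|^2}2+\sum_{l\ne l'}\langle\ell^l,\ell^{l'}\rangle\Big].\tag{7}$$

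### 6.3. Decay of Spikes

Let $b_\nu(u)=e^{-u}\mathcal I_\nu(u)$, where $\mathcal I_\nu$ is the modified Bessel function. Define

$$P=b_0+b_1,\qquad A(u)=2m^4uP(u)^2,\qquad\lambda(u)=m^2b_0(u).$$

The integrals $b_0\pm b_1=\frac1\pi\int_0^\pi(1\pm\cos\theta)e^{-u(1-\cos\theta)}d\theta$ show that $b_0\pm b_1$ and $b_0$ are positive, decreasing and convex. The Bessel recurrences give

$$b_0'=b_1-b_0,\qquad P'=-b_1/u,\qquad(uP^2)'=b_0^2-b_1^2.$$

So $A$ is increasing and concave, with $A(\infty)=m^2$.

For a uniform phase $M$, let $\kappa(r)=\mathbb E\operatorname{Re}\operatorname{sgn}(1+rM)$. The binomial series gives

$$\kappa(r)={}_2F_1(-\tfrac12,\tfrac12;1;r^2)\ \ (r\le1),\qquad\kappa(r)=\tfrac1{2r}\,{}_2F_1(\tfrac12,\tfrac12;2;r^{-2})\ \ (r\ge1).$$

Thus $\kappa$ is positive and decreasing. It is at least $1-(1-2/\pi)r^2$ for $r\le1$, and at least $1/(2r)+1/(16r^3)$ for $r\ge1$. Consequently

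$$1-\kappa(r)\le\tfrac7{16}r^2.\tag{8}$$

The next proposition shows that one spike is the worst case among all configurations of large pixels.

**Proposition 2.** *In the setting of Proposition 1, let $u=\|z_S\|^2/(2\|\zeta\|^2)\in[0,\infty]$. Then $\|f\|^2\le A(u)$ and $\|\ell\|\ge\lambda(u)$. Equality holds if $S$ is one pixel and $\zeta\perp x$.*

*Proof.* The case $\zeta=0$ is immediate. Otherwise put $\xi=\xi_1/\|\zeta\|$ and $s_j=|W_j|/\|\zeta\|$.

The conditional mean $\mathbb E'[|\xi_0|\mid\xi]$ is a nondecreasing function of $|\xi|$ with mean $m$. It is constant if $\zeta\perp x$. The function $\kappa(|\xi|/s_j)$ decreases in $|\xi|$, while $|\xi|\kappa(s_j/|\xi|)$ increases. Averaging over the phase of $\xi$ and applying Chebyshev's association inequality gives

$$|\Phi_j|\le m\,\mathbb E'\kappa(|\xi|/s_j)=m^2s_jP(s_j^2/2),$$

$$\mathbb E'[q\overline\xi]\ge m\,\mathbb E'\big[|\xi|\kappa(s_j/|\xi|)\big]=m^2b_0(s_j^2/2).$$

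The equalities are the Rice integrals $\frac d{ds}\mathbb E'|s+\xi|=msP(s^2/2)$ and $\mathbb E'|s+\xi|^{-1}=2mb_0(s^2/2)$.

Since $\operatorname{avg}s_j^2/2=u$, Jensen's inequality finishes the proof. For one pixel, $s_j$ is constant. ∎

**Proposition 3.** *The function $\Theta=A/(1-A+\lambda^2)$ satisfies $\Theta(u)\le\min(\theta u,4)$ for an absolute constant $\theta<1$.*

*Proof.* The function $\Theta$ increases to $m^2/(1-m^2)<4$. By continuity of $\Theta(u)/u$ on $[0,\infty]$, it suffices to show that $\Theta(u)/u<1$. This is equivalent to

$$H(u):=J(u)+2P(u)^2<16/\pi^2=1.6211\ldots,\qquad J=2uP^2-b_0^2.$$

The derivative $J'=2(b_0-b_1)(2b_0+b_1)$ is positive and decreasing, and $J(\infty)=4/\pi$. The term $2P^2$ is convex and decreasing.

For $u\le0.8$, put $R=b_1/b_0\le u/2\le0.4$. Then $H'\ge2b_0^2[(1-R)(2+R)-(1+R)]>0$, so it suffices to treat $u\ge0.8$. We use these values [20, Table 9.8]:

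| $u$ | 0.8 | 1 | 1.2 | 1.5 | 2 | 4 |
|---|---|---|---|---|---|---|
| $b_0$ | .5241 | .4658 | .4198 | .3674 | .3085 | .2070 |
| $b_1$ | .1945 | .2079 | .2153 | .2190 | .2153 | .1788 |

Replacing $J$ by a tangent line gives a convex majorant of $H$, which need only be evaluated at the ends of an interval.

| Interval | Tangent at | Upper bounds at the endpoints |
|---|---|---|
| $[0.8,1.2]$ | 1 | 1.608, 1.616 |
| $[1.2,1.5]$ | 1.2 | 1.600, 1.610 |
| $[1.5,4]$ | 2 | 1.614, 1.612 |

For $u\ge4$, we have $H\le4/\pi+2P(4)^2<1.58$. ∎

Write $u_a(z)$ for the ratio $u$ when $S$ consists of the $\lfloor n^{2a}\rfloor$ largest entries of $z$. We have $\|w_T\|\le\|f\|+|T|^{1/4}\|w-f\|_4$. So Propositions 1(b) and 2 give an $a'\in(0,a)$, depending only on $a$, such that whp

$$\|w_T\|^2\le A(u_a(z))+o(1)\qquad\text{for all }|T|\le2n^{2a'}.\tag{9}$$

**Proposition 4.** *For every $s_0>0$ there are $\sigma_0,\eta_0,a_0>0$ such that, in Theorem 1, the following holds with probability at least $1-CKn^{-c}$. Every iterate with $C\log(2+\|z^0\|)\le k\le K$ is* regular*: $1/4\le\|z^k\|\le1+3\sigma$, and its $\lfloor n^{2a_0}\rfloor$ largest entries have norm at most $s_0$.*

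*Proof.* By (3), $\|z^k\|\le1+2\sigma+\eta^k\|z^0\|$ as long as all noise vectors have norm at most $2\sigma$. The noise also makes $z^k\ne0$ almost surely for $k\ge1$.

Let $u=u_a(z)$. Apply (7) with $B=1$ at the scale $a'$. There $|\Omega^c|\le2n^{2a'}$, so (9) gives $\|w_\Omega\|^2\ge1-A(u)-o(1)$. Also $\|\ell\|\ge\lambda(u_{a'}(z))\ge\lambda(u)$. Therefore, whp,

$$\|\operatorname{Re}w_\Omega\|^2\ge\tfrac12\big(1-A(u)+\lambda(u)^2\big)-o(1)\ge\tfrac12(1-m^2)-o(1).$$

Since $\|w_\Omega\|_4\approx0$, this bound survives the removal of any $n^{2a''}$ entries, for some $a''\in(0,a']$. With (9), we get $u_{a''}(\operatorname{Re}w)\le\Theta(u)+o(1)$.

Once $\|z\|\le2$, the other terms in (3) have norm $O(\sigma+\eta)$. Hence, whp, $\|z^+\|\ge1/4$ and

$$\sqrt{u_{a''}(z^+)}\le\sqrt{\min(\theta u_a(z),4)}+C(\sigma+\eta)+o(1).$$

For each $k$, apply this to the preceding $k_0$ iterations, starting at scale $1/4$, with $k_0$ large in terms of $s_0$. A union bound over $k$ completes the proof. ∎

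### 6.4. Iterates Orthogonal to the Image

Let $\Gamma(z)=\langle\operatorname{Re}w,x\rangle=\operatorname{avg}\operatorname{Re}(\overline{U_j}q_j)$. An iterate may start exactly orthogonal to $x$, so we need to control $\Gamma$ at the scale $n^{-1/2}$.

**Proposition 5.** *Let $v\perp x$, $\|v\|=1$ and $\|v\|_\infty\le1/6$. Then $\sqrt n\,\Gamma(v)=\Xi_1+\Xi_2$, where*

$$\mathbb E\Xi_1=0,\qquad\mathbb E\Xi_1^2\le C\mu^2\log n,\qquad\mathbb E|\Xi_2|\le C\mu.$$

*Proof.* We use Stein's equation. The function $\vartheta(U)=\int_0^\infty\sqrt{|U|^2+s}\,e^{-s}ds$ is at most $1+|U|$ and has bounded first and second derivatives. It satisfies $\overline U\vartheta-\partial_U\vartheta=\overline U|U|$.

Put $\phi=\vartheta(U)\operatorname{sgn}V$, $\Delta_t=1-\mathbb E_t$ and $\delta_t=|x_t|+|v_t|$. Then $\Gamma(v)=\operatorname{Re}(X+Y)$, where

$$X=\sum_tx_t\overline{M_t}\,\mathbb E_t\hat\phi_t,\qquad Y=\operatorname{avg}\Big[\sum_tx_t\overline{M_t\chi_j(t)}\,\Delta_t\phi_j-\partial_U\phi_j\Big].$$

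The summands $Z_t$ of $X$ satisfy $\mathbb E_tZ_t=0$. Hence $\mathbb EX=0$ and $\mathbb E[Z_t\overline{Z_s}]=\mathbb E[\Delta_sZ_t\overline{\Delta_tZ_s}]$ for $s\ne t$. Cauchy–Schwarz and Parseval give

$$\mathbb E|X|^2\le\|x\|_\infty^2\Big(\mathbb E|\phi|^2+\sum_s\mathbb E|\Delta_s\phi|^2\Big).$$

By (6), $\mathbb E|\Delta_s\phi|^2\le C\delta_s^2\log(4/\delta_s)$. These bounds sum to $O(\log n)$.

It remains to show that $\mathbb E|Y|\le C\|x\|_\infty$, and it suffices to treat $j=0$. With an independent phase $M'$,

$$\Delta_t\phi=\phi(U,V)-\mathbb E_{M'}\phi\big(U+x_t(M'-M_t),\,V+v_t(M'-M_t)\big).$$

Expand at $(U,V)$. Since $\|x\|=1$ and $v\perp x$, the first-order terms contribute

$$\partial_U\phi+\bar\partial_U\phi\sum_tx_t^2\overline{M_t}^2+\bar\partial_V\phi\sum_tx_tv_t\overline{M_t}^2.$$

The first term cancels in $Y$. Both sums have $L^4$ norm $O(\|x\|_\infty)$, and $\nabla\phi$ is bounded in $L^{4/3}$ by (6). Hölder's inequality handles these terms.

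The remainder for pixel $t$ is $\vartheta(U)R_t+O(\delta_t^2(1+|V|^{-1}))$, where $R_t$ is the first-order remainder of $\operatorname{sgn}$. Let $r$ be the power of two with $r/2<|V|\le r$.

- If $|v_t|>r/8$, then $|R_t|\le C|v_t|/|V|$.
- If $|v_t|\le r/8$, then $R_t$ is its quadratic Taylor term plus $O(|v_t|^3/|V|^3)$.

By (6), every part of the remainder except these quadratic terms has expected modulus $O(\delta_t^2)$. These parts contribute $O(\sum|x_t|\delta_t^2)=O(\|x\|_\infty)$.

On the shell with radius $r$, the quadratic terms consist of factors $O(\vartheta(U)r^{-2})$ times the sums

$$\sum_{|v_t|\le r/8}x_tv_t^2M_t^p,\qquad p\in\{1,-1,-3\}.$$

Each sum has $L^4$ norm $O(\|x\|_\infty\min(r,1))$. By Hölder's inequality and (6), the shell contributes $O(\|x\|_\infty r^{-2}\min(r,1)^{5/2})$. This is summable over the powers of two. ∎

### 6.5. Completion of the Proof

Let $\rho=\langle z,x\rangle$. Replacing $x$ by $-x$ if necessary, assume $\rho\ge0$. We choose absolute constants in the order $\rho_0$, then $s_0$, then $\sigma_0$ and $\eta_0$.

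**Escape phase: $z$ is regular and $\rho\le\rho_0$.** Write $z$ as a positive multiple of $v+tx$, with $v\perp x$ a unit vector. Then $\rho/(1+3\sigma)\le t\le5\rho_0$, and the $\lfloor n^{2a_0}\rfloor$ largest entries of $v$ have norm at most $6s_0\le1/6$.

With $V_j=L_j(v)$, each term of $\Gamma(v+tx)$ equals $|U|\frac d{dt}|V+tU|$. It is nondecreasing in $t$, with derivative

$$|U|\,\frac{\big(\operatorname{Im}(\overline U\operatorname{sgn}(V+tU))\big)^2}{|V+tU|}.$$

For independent standard Gaussians $U,V$ and $t=0$, this has mean $3\pi/8>1.17$. So for small $\rho_0$, it has a compactly supported Lipschitz minorant $\varphi\ge0$, valid for all $t\in[0,5\rho_0]$, with Gaussian mean above $1.17$.

For small $s_0$, Proposition 1(a) gives $\operatorname{avg}\varphi(U_j,V_j)\ge1.15$ on an event $E$ that holds whp. Put $X=\sqrt n\rho$. By (3), (4) and Proposition 5,

$$X^+\ge Z:=1.1\cdot\mathbf 1_EX+\gamma\Xi_1-|\Xi_2|+\varsigma G.\tag{10}$$

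Here $G$ is standard normal and independent of the mask, and $\varsigma^2=\gamma^2\sigma^2\operatorname{avg}(\operatorname{Re}(\overline{U_j}\operatorname{sgn}L_j(z)))^2\le\sigma^2$. At $\rho=s_0=0$, the Gaussian value of this average is $1/2$. So $\varsigma\ge\sigma/2$ whp, by Proposition 1(a) and continuity.

Let $C_1\ge1$ bound $\mathbb E|\Xi_2|$. Choose $\beta\ge2$ with $\beta^2\sigma^2/8\ge\beta C_1+2$. Let $\Psi(y)=e^{\beta y}$ for $y\le y_0$, continued by its tangent for $y>y_0$. This function is convex, increasing and Lipschitz. Jensen's inequality gives

$$\mathbb E\Psi(Z)\ge\mathbb E\Psi(1.05X-C_1+\sigma G/2)-o(1).$$

For a large constant $y_0$, the last expectation is at least $\Psi(X)+2$. For $X\le40C_1$ this follows from the Gaussian moment generating function. For $X\ge40C_1$ it follows from Jensen's inequality and $1.05X-C_1\ge X+C_1$.

Put $X_*=C_2\log n$. If $X\le X_*$, then

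$$\mathbb E(Z-3X_*)_+\le\mathbb E(\gamma\Xi_1+\varsigma G)^2/X_*\le C/C_2.$$

For large $C_2$, therefore,

$$\mathbb E\Psi\big(\min(|X^+|,3X_*)\big)\ge\Psi(|X|)+1.$$

By optional stopping, the expected time until $|X|>X_*$ or regularity fails is at most $\Psi(3X_*)=O(\log n)$.

For $X>X_*$, Markov's inequality in (10) gives

$$\Pr(X^+<1.05X)\le C\sqrt{\log n}/X+Cn^{-c}.$$

Along geometric growth, these probabilities sum to $o(1)$. So $|\rho|$ reaches $\rho_0$ within $O(\log n)$ further iterations with probability $1-o(1)$, unless regularity fails.

**Drift phase: $z$ is regular and $\rho_0\le\rho\le0.999$.** For standard circular Gaussians $U,V$ with correlation $r$, Mehler's expansion in Laguerre polynomials gives

$$\psi(r):=\mathbb E\big[|U|\overline U\operatorname{sgn}V\big]=\tfrac{3\pi}8\,r\;{}_2F_1(-\tfrac12,\tfrac12;2;r^2).$$

All nonconstant coefficients of this hypergeometric series are negative, and $\psi(1)=1$. Hence $\psi(r)>r$ on $(0,1)$.

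By Proposition 1(a) and uniform continuity of the Gaussian expectations, whp $\Gamma(z)$ is arbitrarily close to $\psi(\rho/\|z\|)$ when $s_0$ is small. With $\sigma_0$ small, (3) and (4) give $\rho^+\ge\rho+c$ whp. After a bounded number of iterations, $\rho\ge0.999$ and hence $\|z-x\|\le0.05$.

**Local phase: $d=\|z-x\|\le0.05$.** Apply Proposition 1(a) to $z/\|z\|$ with $a=1/4$. Write $W_j+\xi_1=r\xi_0+Z_j$, where $r=\langle\zeta,x\rangle$ and $Z_j$ is independent of $\xi_0$. Then $\operatorname{avg}\mathbb E'|Z_j|^2=1-r^2\le d^2+o(1)$. By (8),

$$\|w-x\|^2=2-2\Gamma\approx2\operatorname{avg}\mathbb E'\Big[|\xi_0|^2\Big(1-\kappa\Big(\frac{|Z_j|}{r|\xi_0|}\Big)\Big)\Big]\le\frac78\cdot\frac{1-r^2}{r^2}.$$

So $\|w-x\|\le0.94d+o(1)$ whp. Since $\|\mathsf T(z)-x\|\le d$, (3) gives $d^+\le0.95d+3\sigma$. The iterates remain in this phase, and $d\le70\sigma$ holds from $O(\log(1/\sigma))$ iterations onward.

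Divide time into blocks of $C\log n$ iterations. Given the past, each block reaches the local phase or an irregular iterate with probability at least $1/2$. Proposition 4 and a union bound over the local steps complete the proof. ∎

## 7. Proof of Theorem 2

By translation, take $t=0$. The update is $z^+=\bar w+\bar\nu$, where $\bar\nu$ averages the noise terms. It is odd in $z$ and invariant under positive scaling.

Write $z=\alpha(\mathbf 1_0+h)$ with $h_0=0$, and put $u=1/(2\|h\|^2)$. The trap is the set

$$\mathcal T=\Big\{\tfrac1{8B}\le\|h\|^2\le\tfrac18,\quad|\langle h,x\rangle|\le\delta,\quad\|h\|_4\le n^{-a_1}\Big\}.$$

The constants $\delta,a_1>0$ are chosen below. Every point of $\mathcal T$ satisfies the conclusions of the theorem and has $4\le u\le4B$.

We use Amos's bound [21], $b_1(v)/b_0(v)\ge v/(\frac12+\sqrt{v^2+9/4})$. For $v\ge4$ it implies

$$b_1(v)/b_0(v)\ge v/(v+0.78)\ge0.83.\tag{11}$$

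The noise satisfies $\|\bar\nu\|\le2\sigma$ whp and $\mathbb E\|\bar\nu\|_4\le Cn^{-1/4}$. Its inner products with $x$ and with $\bar w-\bar w_0\mathbf 1_0$ are $\approx0$.

**Step 1: the first two conditions persist.** Let $z\in\mathcal T$ and $\rho=\langle h,x\rangle$. Apply Proposition 1 with $S=\{0\}$. Then $f$ is supported at pixel $0$, and $f_0$ and $\ell$ are the same for all masks.

The Gaussian expectations depend smoothly on $\rho$, and Proposition 2 evaluates them at $\rho=0$. This gives

$$f_0=\sqrt{A(u)}+O(\delta),\qquad\|\ell\|=\lambda(u)+O(\delta),\qquad\langle\ell,x\rangle=\big(\tfrac32m^2b_0\sqrt{2u}+O(\delta)\big)\rho.$$

The last coefficient is $\mathbb E'|\xi_0|^3\cdot\mathbb E'(2|1+\xi|)^{-1}$, where $\xi$ has variance $\|h\|^2$. The implied constants depend only on $B$.

We have $z_0^+\approx f_0$ when $\alpha>0$. By (7), whp,

$$\|h^+\|^2=\frac{\lambda^2+(1-A-\lambda^2)/(2B)}A+O(\delta)+\varepsilon+o(1),\qquad0\le\varepsilon\le6\sigma^2.$$

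The fraction decreases in $u$ and in $B$. It is below $0.118$ at $u=4$, $B=2$, and above $0.136/B$ at $u=\infty$. Also, by (11),

$$|\langle h^+,x\rangle|\le\big(3b_0/(2P)+O(\delta)\big)|\rho|+o(1)\le0.9\delta.$$

So the first two conditions hold whp at the next iterate, if $\delta$ and $\sigma_0$ are small.

The same computation with $\zeta=0$ shows that $z^1\in\mathcal T$ whp when $z^0=\mathbf 1_0$ and $a_1$ is small. Proposition 1(b) gives $\|h^1\|_4\le Cn^{-c}$ whp, with $c$ absolute.

If $z^0=0$, each $w^l$ in this first step is multiplied by $\overline{M_0^l}$. This multiplies the spike by $B^{-1}\sum_l\operatorname{Re}M_0^l$. Since $\ell=0$, the estimates for the other pixels are unchanged. With a probability $\pi_B>0$, the factor exceeds $0.9$, and then $z^1\in\mathcal T$ whp.

**Step 2: secondary spikes carry little energy.** Let $S$ be the $\lfloor n^{2a}\rfloor$ largest entries of $z\in\mathcal T$, and put $p_a=\|h_S\|$. Then

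$$u_a(z)+\tfrac12=\frac{u+1/2}{1-2up_a^2}.$$

For $v\ge4$, (11) gives

$$(v+\tfrac12)^2A'(v)=A(v)\,\frac{(v+1/2)^2}v\cdot\frac{b_0-b_1}{b_0+b_1}\le0.45m^2.$$

Integrating from $u$ to $u_a(z)$ yields

$$A(u_a(z))-A(u)\le0.9m^2p_a^2\le0.97A(u)p_a^2,$$

because $A(4)>0.734$. Apply (9) to each mask and subtract the energy of the main spike, which Step 1 provides. Whp,

$$(p_{a'}^+)^2\le0.97p_a^2+O(\delta)+o(1).$$

Fix a small $p_*>0$. Apply this over a bounded number of preceding iterations, or back to $z^1$, where $p_a=o(1)$ for small $a$. For $\delta$ small in terms of $p_*$, we obtain a scale $a_0>0$ with the following property. At each time, the probability that the iterates have stayed in $\mathcal T$ and $p_{a_0}>p_*$ is at most $Cn^{-c}$. The scale $a_0$ does not depend on $a_1$.

**Step 3: the $\ell_4$ norm contracts.** Let $z\in\mathcal T$ with $p_{a_0}\le p_*$, and apply Proposition 1 at scale $a_0$. Put $\tilde h=h_S$. Multiplying the mask by a phase, we may assume $M_0=1$.

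Then $\Phi_j=\mathcal F(1+L_j(\tilde h))$, where $\mathcal F$ is a Gaussian smoothing of $\operatorname{sgn}$ with second derivatives bounded in terms of $B$. Write

$$\mathcal F(1+\omega)=\mathcal F(1)+c_1\omega+c_2\overline\omega+\mathcal R(\omega),\qquad|\nabla\mathcal R(\omega)|\le C|\omega|.$$

When $p_*=\delta=0$, we have $\mathcal F(\omega)=\sqrt{A(u|\omega|^2)}\operatorname{sgn}\omega$. In general, therefore, $c_1=\sqrt A\,b_0/P$ and $c_2=-\sqrt A\,b_1/P$, up to $O(p_*+\delta)$. For $t\ne0$,

$$f_t=c_1\tilde h_t+c_2\tilde h_{-t}\overline{M_tM_{-t}}+\overline{M_t}\,\hat{\mathcal R}_t.$$

The phase $M_tM_{-t}$ is uniform, even if $t=-t$. So the linear part has expected $\ell_4$ norm at most

$$(c_1^4+4c_1^2c_2^2+c_2^4)^{1/4}\|h\|_4\le\big(0.86\sqrt A+O(p_*+\delta)\big)\|h\|_4,$$

where we used (11) and $6^{1/4}/1.83<0.86$.

For the remainder, $\mathbb E\hat{\mathcal R}_t=0$ when $t\ne0$, since the law of $L_j(\tilde h)$ does not depend on $j$. Its gradient in the phases satisfies

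$$\|\nabla\hat{\mathcal R}_t\|^2\le2\sum_s\tilde h_s^2\big(|\widehat{\partial\mathcal R}_{t-s}|^2+|\widehat{\bar\partial\mathcal R}_{t+s}|^2\big).$$

The $L^4$ Poincaré inequality, Young's convolution inequality and Parseval give $\sum_{t\ne0}\mathbb E|\hat{\mathcal R}_t|^4\le Cp_*^4\|h\|_4^4$.

Add Proposition 1(b) and the noise, and divide by the new spike. On the event $E$ on which Step 1 succeeds, for small $p_*$ and $\delta$,

$$\mathbb E\big[\|h^+\|_4\mathbf 1_E\big]\le0.9\|h\|_4+Cn^{-c_0}.$$

Here $c_0\in(0,1/4]$ depends on $a_0$ but not on $a_1$. Decrease $c_0$ if necessary so that it also covers $z^1$, and set $a_1=c_0/2$.

Stop the process at the first failure of Step 1, Step 2 or the $\ell_4$ condition. The recursion keeps the expectation of $\|h^k\|_4$, restricted to no other failure so far, below $Cn^{-c_0}$. By Markov's inequality, the $\ell_4$ condition is the first to fail at time $k$ with probability at most $Cn^{-c_0/2}$. A union bound over $k\le K$ proves the theorem. ∎

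## 8. Proof of Theorem 3

The batch algorithm reuses its masks, so we need a uniform estimate. Write $L_{ij}$ for $L_j$ under mask $i$, and let $\operatorname{avg}$ now run over $i$ and $j$.

**Proposition 6.** *Fix $N\ge1$. With probability at least $1-n^{-2}$, every unit vector $h$ satisfies*

$$\big(\operatorname{avg}(|L_{ij}(h)|-N)_+^2\big)^{1/2}\le\varepsilon_N:=Ce^{-cN^2}+C\log n/\sqrt I+1/n.$$

*Proof.* After rounding, assume $h\in n^{-2}\mathbb Z^n$ and $\|h\|\le2$. Let $T_l$ contain the entries whose ranks in modulus lie in $[2^{l-1},2^l)$. Let $h_{\le l}$ be the restriction to the first $l$ blocks, and $h_{>l}=h-h_{\le l}$. With a standard circular Gaussian $\xi$, define

$$\Psi_l^2=\operatorname{avg}\mathbb E_\xi\big(\big|L_{ij}(h_{\le l})+\|h_{>l}\|\xi/m\big|-N\big)_+^2.$$

Then $\Psi_0\le Ce^{-cN^2}$, and the last $\Psi_l$ is the quantity to be bounded.

Condition on the mask entries in the earlier blocks. Since $\mathbb E[\xi/m\mid\operatorname{sgn}\xi]=\operatorname{sgn}\xi$, Jensen's inequality gives $\mathbb E\Psi_l\le\Psi_{l-1}$. Also, $\Psi_l$ is $\|h_{T_l}\|_\infty/\sqrt I$-Lipschitz in the phases on $T_l$.

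As $h$ varies, there are at most $n^{C2^l}$ pairs $(\Psi_{l-1},\Psi_l)$. Concentration and a union bound give, for all $h$ and $l$,

$$\Psi_l\le\Psi_{l-1}+C\|h_{T_l}\|_\infty\sqrt{2^l\log n/I}.$$

For $l\ge2$, we have $2^{l/2}\|h_{T_l}\|_\infty\le2\|h_{T_{l-1}}\|$. Summing over $l$ with Cauchy–Schwarz proves the claim. ∎

Let $\mathsf Q(z)=z-\nabla g(z)$. We show that

$$\|\mathsf Q(z)-m\mathbf 1_t\|\le0.9r\qquad\text{whenever }\|z-m\mathbf 1_t\|\le r.\tag{12}$$

By translation and a union bound, take $t=0$. Multiply each mask by a phase so that $M_0=1$, which leaves $g$ unchanged. Write $z=\alpha(\mathbf 1_0+h)$ with $h_0=0$, so that $\|h\|\le1.14r$ for small $r$.

Set $N=r^{-1/4}$. Choose $r$ small, then $C$ and $n_0$ large, so that $\varepsilon_N\le r^2$. The noise changes $\mathsf Q$ by at most $2\sigma$, except with exponentially small probability, so we now omit it.

*The value at the spike.* For $z=\mathbf 1_0$, we have $\mathbb Ew_s=\mathbb E[\overline{M_s}|U|]$. At $s=0$ this is $m+o(1)$, by the central limit theorem.

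The variable $U'=U-x_0$ is rotation invariant jointly with the other phases, so $\mathbb E[\overline{M_s}|U'|]=0$ for $s\ne0$. By Bessel's inequality, the other coordinates of $\mathbb Ew$ have total norm at most $|x_0|$. The bounded-differences inequality gives $\|\mathsf Q(\mathbf 1_0)-m\mathbf 1_0\|=o(1)$ with probability at least $1-n^{-4}$.

*The linear term.* Let $W=L_{ij}(h)$. The difference $\mathsf Q(z)-\mathsf Q(\mathbf 1_0)$ is the real part of the averaged back-projection of $|U|(\operatorname{sgn}(1+W)-1)$. By Proposition 6 applied to $x$, replacing $|U|$ by $\min(|U|,N)$ costs at most $2\varepsilon_N$.

The linearization $\operatorname{sgn}(1+W)-1\mapsto\mathrm i\operatorname{Im}W$ then gives an average of independent matrices with quadratic forms $\operatorname{avg}_j\min(|U|,N)(\operatorname{Im}W)^2$. They are positive semidefinite with norm at most $N$.

We have $\mathbb E|U'|^2|W|^2\le2\|h\|^4/\|h\|^2=2\|h\|^2$. Rotation invariance and Cauchy–Schwarz give

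$$\mathbb E\big[|U'|(\operatorname{Im}W)^2\big]=\tfrac12\mathbb E\big[|U'||W|^2\big]\le\|h\|^2/\sqrt2.$$

So the mean matrix has norm at most $0.71$. By the matrix Chernoff inequality [22], the average has norm at most $0.72$, except with probability $ne^{-cI/N}$. The linear term is therefore at most $0.83r$.

*The remainder.* Pointwise,

$$|\operatorname{sgn}(1+W)-1-\mathrm i\operatorname{Im}W|\le C\min(|W|,|W|^2)\le C\big(N\|h\||W|+(|W|-N\|h\|)_+\big).$$

By Parseval and Proposition 6, the remainder contributes at most $CN\|h\|(N\|h\|+\varepsilon_N)\le Cr^{3/2}$. This proves (12) for small $r$ and $\sigma_0$.

The GM-RED step is

$$z^+=(1-\gamma-\gamma\tau)z+\gamma\mathsf Q(z)+\gamma\tau\mathsf D(z).$$

On the ball, $\|\mathsf D(z)-m\mathbf 1_t\|\le2$. So (12) gives $\|z^+-m\mathbf 1_t\|\le r$ whenever $\tau\le r/20$.

Finally, $g$ is Lipschitz on the ball. By (12), its radial derivative is at least $0.05r$ almost everywhere on the shell $0.95r\le\|z-m\mathbf 1_t\|\le r$. Its minimum over the ball is therefore attained in the interior. ∎
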